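\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=26mm,vmargin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A false-name-proof, asymptotically efficient power index\\ for weighted voting games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the prize of a weighted voting game is shared according to the Banzhaf index, the Shapley-Shubik index or the nucleolus, a player may profit by splitting into false identities. We show that this incentive can be removed if part of the prize may be withheld. We construct a symmetric index that depends only on the winning coalitions, pays dummies nothing and pays at most $1$ in total. Under this index, in every weighted voting game, no split into any number of identities is beneficial and no annexation is harmful. Suppose that the weights sum to $1$, the largest is $\Delta$, the quota is $q$, and $\delta=\Delta/\min\{q,1-q\}\le 1/2$. Then the index is within $O(\delta\log^7(1/\delta))$ of the weights in $\ell_1$ distance, so the amount withheld vanishes with $\delta$. Up to the logarithmic factor, no power index is closer in the worst case, even if it is allowed to be manipulable. The same bound applies to the gain from merging for every coalition of weight at most $\min\{q,1-q\}-2\Delta$. For small $\delta$, normalising gives an efficient index under which a split multiplies a player's payoff by at most $1+O(\delta\log^7(1/\delta))$. These are existence results; we give no algorithm for computing the index.
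\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a weighted voting game (WVG), a coalition wins if its total weight reaches a quota. A power index evaluates each player from the list of winning coalitions, and it can be used to divide a prize. In an anonymous environment such a division invites manipulation, since a player can spread its weight over several identities and collect the payoffs of all of them.

Bachrach and Elkind~\cite{BE} and Aziz and Paterson~\cite{AP} showed that two identities can nearly double a player's Shapley-Shubik or Banzhaf payoff. They also showed that deciding whether a beneficial split exists is NP-hard, but this protects only against the hardest instances. Aziz and Paterson closed by asking about splits into many identities, about large blocs, and about other solutions such as the nucleolus. Their stated aim was the design of fair systems that resist manipulation. We address that aim directly: \emph{is there a reasonable power index under which splitting never pays?}

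Paying by weight is immune to splitting, but it is not a power index. In $[51;49,49,2]$ it treats three interchangeable players unequally, and in $[51;30,30,30,10]$ it pays a player who never affects the outcome. These defects fade when all weights are small, and both the Shapley-Shubik index and the nucleolus then approach the weights~\cite{Neyman,KNN}. We therefore look for an index that has the same limit and is exactly immune to splitting.

The limit does not by itself deter manipulation. Even in arbitrarily large majority games, a player can gain an unbounded factor under the Shapley-Shubik index and a constant factor under the nucleolus (Example~\ref{ex:classical}). One obstacle is that a game does not determine its weights. A player may have more weight than the winning coalitions show, and a split can expose the surplus. An immune index must ignore this surplus without knowing which identities belong together.

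We prove that such an index exists. Its distance from the weights is, up to a logarithmic factor, the best worst-case distance that any power index can achieve. The idea is to pay each player for the other players that it can replace, provided that such replacements are plentiful.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:splitting} shows what cannot be achieved and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:value} defines the replacement value of a player and shows that it is close to the weights when these are small. Section~\ref{sec:merging} treats blocs that outweigh every other player, completes the construction and derives an efficient variant. The last section discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

The set $N$ of players is finite. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. Logarithms written $\log$ are to base $2$, and all constants hidden by $O(\cdot)$ are absolute.

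\begin{definitions}
A \emph{WVG} $v$ is a family of \emph{winning} coalitions of the form $\{S\subseteq N: w(S)\ge q\}$, where the weights $w_i\ge0$ are real, $w(N)=1$ and $0<q\le1$. The pair $(q;w)$ is a \emph{representation} of $v$. For a representation we put
\[
\Delta=\max_i w_i,\qquad \mu=\min\{q,1-q\},\qquad \delta=\Delta/\mu\in(0,\infty],
\]
and call $\delta$ its \emph{grain}. Note that $2\Delta\le\delta$. The parameters of a second representation $(q';w')$ carry primes. In examples we write $[q;w_1,\dots,w_n]$ without normalising. A \emph{dummy} is a player whose joining never turns a losing coalition into a winning one.
\end{definitions}

\begin{definitions}
For nonempty $S\subseteq N$, the game $v_{\&S}$ is obtained by \emph{merging} $S$ into one player $\&S$. Each representation of $v$ \emph{induces} one of $v_{\&S}$, in which $\&S$ has weight $w(S)$. Conversely, we say that $v$ is obtained from $v_{\&S}$ by \emph{splitting} $\&S$ into the \emph{identities} $S$. This covers every division of a player's weight in every representation. An \emph{annexation} is a merge in which one member of $S$ receives the payoff of $\&S$.
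\end{definitions}

\begin{definitions}
A \emph{power index} $\psi$ assigns payoffs $\psi_i(v)\ge0$ to the players of each WVG $v$. The payoffs must depend only on the winning coalitions, be unaffected by renaming the players, be zero for dummies, and sum to at most $1$. The index is \emph{efficient} if they always sum to $1$. We write $\psi(S;v)=\sum_{i\in S}\psi_i(v)$. The index is \emph{false-name-proof} if
\[
\psi(S;v)\le\psi_{\&S}(v_{\&S})
\]
for every WVG $v$ and every nonempty coalition $S$.
\end{definitions}

Under a false-name-proof index no split is beneficial. Moreover, an annexer receives at least its old payoff plus the payoffs of the players it annexes.

\begin{definitions}
The \emph{Banzhaf index} of $i$ is proportional to the probability that $i$ decides the outcome when the others vote by independent fair coins, and is normalised to be efficient. The \emph{Shapley-Shubik index} of $i$ is the probability that $i$ completes the first winning coalition when the players arrive at independent uniform times in $[0,1]$.
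\end{definitions}

\section{Related work}\label{sec:related}

That a player may gain power by dividing itself is known in political science as the paradox of size~\cite{FM}. Its quantitative and computational study began in~\cite{BE,AP}; see~\cite{ABEP} for the combined account. Rey and Rothe~\cite{RR} raised several of the hardness results to PP-hardness. Gafni, Lavi and Tennenholtz~\cite{GLT} allowed arbitrary integer splits and bounded the aggregate power of large players relative to their weight. All of these papers analyse existing indices, which are manipulable.

Rules that resist splitting are known in other settings. When the claims themselves are the input, immunity to merging and splitting leads to proportional division~\cite{ONeill}. Yokoo et al.~\cite{Yokoo} obtain anonymity-proof solutions by describing players through their skills. Burnat and Davidson~\cite{BD} use outside evidence to group identities. Knudsen and {\O}sterdal~\cite{KO} work, as we do, with the characteristic function alone. Their possibility and impossibility results mainly concern core allocations, whereas a WVG without veto players has an empty core. Mazorra and Della Penna~\cite{MDP} show that false-name-proof sharing among indistinguishable players wastes almost the whole prize; Proposition~\ref{prop:unanimity} restates this for unanimity games. We know of no earlier false-name-proof power index that converges to the weights.

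On the approximation side, Neyman~\cite{Neyman} proved that the $\ell_1$ distance between the Shapley-Shubik index and the weights tends to $0$ with $\delta$. Kurz, Napel and Nohn~\cite{KNN} proved the bound $2\delta$ for the nucleolus. Kurz~\cite{Kurz} showed that order $\delta$ is the best possible for any index, and that two representations of one game are within $O(\delta)$ of each other. Lemma~\ref{lem:reps} is a variant of his bounds and uses the same sorting argument. Comparing coalitions by substituting one for another is the classical desirability relation~\cite{TZ}. Our construction attaches prices to such substitutions.

\section{Splitting}\label{sec:splitting}

\subsection{Background}

We first check that small weights do not protect the standard solutions.

\begin{example}\label{ex:classical}
Take simple majority among $n$ equal players, with $n$ odd and $q=1/2$, so that $\delta=2/n$. Each player receives $1/n$. Let one player split into $m$ equal identities, with $m$ odd. Its vote is then replaced by the majority vote of the identities. Put $b_n=\binom{n-1}{(n-1)/2}2^{1-n}\sim\sqrt{2/(\pi n)}$.
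\begin{itemize}
\item \emph{Banzhaf index.} An identity is decisive with probability $b_nb_m$, and any other player with probability $b_n$. The identities receive $mb_m/(n-1+mb_m)$, which tends to $1$ as $m\to\infty$.
\item \emph{Shapley-Shubik index.} An identity completes the first winning coalition if and only if exactly half of the other players arrive before the median identity. The median arrival time tends to $1/2$, so the payoff of the identities tends to $b_n$. The gain is a factor of order $\sqrt n$.
\end{itemize}
For the \emph{nucleolus} we use Peleg's theorem~\cite{Peleg}: if a constant-sum WVG without dummies has a representation in which all minimal winning coalitions have equal weight, then these normalised weights form the nucleolus. Consider $[2r+4;5,2,\dots,2]$ with $2r+1$ players of weight $2$. It is the same game as $[r+2;2,1,\dots,1]$, so the first player receives $2/(2r+3)$. After the split $5=2+1+1+1$, every minimal winning coalition has weight $2r+4$, and the identities receive $5/(4r+7)$. The ratio tends to $5/4$.
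\end{example}

Two further observations limit what any index can do. The first shows that a false-name-proof index cannot be efficient on all games, and that the quota must enter any bound on the amount withheld.

\begin{proposition}\label{prop:unanimity}
A false-name-proof power index pays at most $n2^{1-n}$ in total in the unanimity game on $n$ players.
\end{proposition}
\begin{proof}
Let $a_n$ be the common payoff. Merging two players gives $2a_n\le a_{n-1}$, and $a_1\le1$.
\end{proof}

\begin{example}[after Kurz~\cite{Kurz}]\label{ex:lower}
For odd $n\ge3$, the $n$-player game $[n/2;4/3,2/3,1,\dots,1]$ is simple majority. Every power index pays the first two players equally. Its $\ell_1$ distance from the normalised weights is therefore at least $2/(3n)=\delta/4$.
\end{example}

\subsection{General case}

\begin{theorem}\label{thm:main}
There are a power index $\psi$ and an absolute constant $K$ with the following properties. Write $\varepsilon(\delta)=K\delta\log^7(1/\delta)$.
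\begin{enumerate}
\item[(i)] The index $\psi$ is false-name-proof on the class of all WVGs.
\item[(ii)] For every WVG $v$ and every representation $(q;w)$ of grain $\delta\le1/2$,
\[
\|\psi(v)-w\|_1\le\varepsilon(\delta).
\]
In particular, at least $1-\varepsilon(\delta)$ is paid out.
\item[(iii)] For every such representation and every nonempty $S$ with $w(S)\le\mu-2\Delta$,
\[
\psi_{\&S}(v_{\&S})\le\psi(S;v)+\varepsilon(\delta).
\]
\end{enumerate}
\end{theorem}

By Example~\ref{ex:lower}, part (ii) is optimal up to the logarithmic factor. By~\cite{Neyman,KNN}, the distance from $\psi$ to the Shapley-Shubik index and to the nucleolus also tends to $0$ with $\delta$. Apart from a margin of $2\Delta$, part (iii) covers all coalitions that can neither win nor block on their own.

The proof occupies the next two sections. We first define a replacement value $\rho$, which is immune to splitting by every player except a uniquely strongest one. It cannot be much larger than the weights, since otherwise a sequence of replacements would lead to a winning coalition below the quota. It cannot be much smaller, by a pigeonhole argument. We then pay the strongest player the most that it could collect by splitting repeatedly, and show that this is little more than its weight.

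\section{The replacement value}\label{sec:value}

\subsection{Representations and trades}

\begin{lemma}\label{lem:reps}
Let $(q;w)$ and $(q';w')$ represent the same game.
\begin{enumerate}
\item[(a)] If $w(S)<q\le1-w(S)$, then $w'(S)\le w(S)+2\max_{j\notin S}w_j$.
\item[(b)] If $\delta<1$, then $\mu'\ge\mu/2$, $\Delta'\le3\Delta$ and $\|w-w'\|_1\le8\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $M=N\setminus S$, $d=\max_{j\in M}w_j$ and $\theta=w'(M)/w(M)$. If $\theta>1$ then $w'(S)<w(S)$, so assume $\theta\le1$. Order $M$ by decreasing $w'_j/w_j$, putting players with $w_j=0$ first. Every prefix $A$ has $w'(A)\ge\theta w(A)$, and every suffix $Z$ has $w'(Z)\le\theta w(Z)$.

Since $S$ loses and $M$ wins, we can take the longest prefix $A$ with $S\cup A$ losing and the shortest winning suffix $Z$. Then $w(A)\ge q-w(S)-d$ and $w(Z)<q+d$. Hence
\[
w'(S)<w'(Z)-w'(A)\le\theta\,(w(S)+2d)\le w(S)+2d.
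\]

(b) Applying (a) to single players gives $\Delta'\le3\Delta$. For $\Delta<x\le1$, any set of players can be divided into at most $2/x$ groups of $w$-weight less than $x$: start from singletons and join two groups as long as some two together weigh less than $x$.

Dividing $N$ with $x=q$ gives losing groups, so $1\le(2/q)q'$. Dividing $N$ with $x=1-q$ gives groups with winning complements, so $1\le 2(1-q')/(1-q)$. Thus $\mu'\ge\mu/2$. Finally, divide $\{j:w'_j>w_j\}$ with $x=\mu$ and apply (a) to each group. This gives $\frac12\|w-w'\|_1\le(2/\mu)\cdot2\Delta=4\delta$.
\end{proof}

\begin{definitions}
A \emph{trade} is a pair $z=(A,B)$ of disjoint sets of players. Its \emph{support} is $A\cup B$ and its \emph{gain} under $w$ is $w(z)=w(B)-w(A)$. It \emph{avoids} a set if its support is disjoint from that set. Trades with disjoint supports are \emph{disjoint}, and their \emph{sum} is their componentwise union.

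A coalition $P$ \emph{affords} $z$ if $z$ avoids $P$ and, for every $C$ disjoint from $P\cup A\cup B$,
\[
C\cup B\text{ wins}\quad\Longrightarrow\quad C\cup A\cup P\text{ wins}.
\]
\end{definitions}

Affording depends only on the game, and every coalition affords the empty trade. We use two simple facts.
\begin{enumerate}
\item[(T1)] If $z$ avoids $P$ and $w(z)\le w(P)$ in some representation, then $P$ affords $z$.
\item[(T2)] Suppose that $P$ affords $z$, that $P'$ affords $z'$, and that $P$, $P'$ and the two supports are pairwise disjoint. Then $P\cup P'$ affords the sum of $z$ and $z'$, by making the two replacements in turn.
\end{enumerate}
Fact (T1) has an approximate converse.

\begin{lemma}\label{lem:arbitrage}
Let $\delta\le1/16$, and suppose that the players of weight at most $g$ have total weight at least $1/2$. If $P$ affords $z=(A,B)$ and $w(P\cup A\cup B)\le\mu/4$, then $w(z)<w(P)+g$.
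\end{lemma}
\begin{proof}
Call a player light if its weight is at most $g$, and heavy otherwise. Start from $B$, which loses, and add players from outside $P\cup A\cup B$. First add heavy players, stopping when none is left or when the next would make the coalition win. Then add light players until it wins.

There are enough light players for this. If all available heavy players were added, the attainable weight is at least $1-\mu/4\ge q$. Otherwise the shortfall is at most $\Delta\le1/32$, and light players of total weight at least $3/8$ are available.

We obtain a winning coalition $C\cup B$ of weight less than $q+g$. As $C\cup A\cup P$ also wins, $q<q+g-w(z)+w(P)$.
\end{proof}

\begin{definitions}
A nonempty coalition $T$ is \emph{minor} if some single player affords the trade $(\emptyset,T)$. A player $i$ is a \emph{leader} if $\{i\}$ is not minor.
\end{definitions}

Whether $T$ is minor depends only on $v_{\&T}$: it is minor exactly when $\&T$ is not a leader of that game. In particular, merging a part of $T$ does not affect whether $T$ is minor.

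\begin{lemma}\label{lem:minor}
Nonempty subsets of minor coalitions are minor. A leader is strictly heavier than every other player in every representation, so a game has at most one leader. If $\delta\le1/16$, every minor coalition weighs less than $2\Delta$.
\end{lemma}
\begin{proof}
Let $t$ afford $(\emptyset,T)$, let $T'\subseteq T$, and let $C$ be disjoint from $T'\cup\{t\}$. If $C\cup T'$ wins, then so do $(C\setminus T)\cup T$, then $(C\setminus T)\cup\{t\}$, and then $C\cup\{t\}$. This proves the first claim. The second follows from (T1). For the third, a minor coalition of weight at least $2\Delta$ would have a minor subset of weight in $[2\Delta,3\Delta)$. This contradicts Lemma~\ref{lem:arbitrage} with $g=\Delta$.
\end{proof}

\subsection{Prices}

A player cannot be credited with the gain of a single trade, since many of its identities could claim the same trade. We give credit only for trades in ample supply, and we charge for the share of the supply that is used.

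\begin{definitions}
Given a representation, let $D$ be the least integer power of $2$ with $D\ge\Delta$. The representation is \emph{fine} if $D\le\mu/16$. In that case put
\[
\ell=\log(\mu/D)\ge4,\qquad \kappa=\frac1{20\ell},\qquad \tau=\frac{\kappa\mu}{16}.
\]
A \emph{menu} is a set of trades. Let $T$ be a nonempty coalition of $v$, let $F$ be a menu whose trades avoid $T$, and take a fine representation $(q;w)$ of $v_{\&T}$. For $0<\lambda\le\tau$, we say that $F$ \emph{supplies $\alpha$ at load $\lambda$} if there is a \emph{pool} $Q\subseteq N\setminus T$ with $w(Q)>0$ such that:
\begin{itemize}
\item every player in $Q$ has weight at most $\lambda w(Q)$;
\item for every $X\subseteq Q$ with $w(X)\le\kappa w(Q)$, some trade in $F$ has gain at least $\alpha$ and has a support that lies in $Q\setminus X$ and weighs at most $\lambda w(Q)$.
\end{itemize}
The \emph{price} of $F$ is
\[
p_T(F)=\inf_{(q;w)}\ \max\{\alpha-2D\lambda/\tau:\ F\text{ supplies $\alpha$ at load $\lambda$}\}.
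\]
The infimum is over all representations of $v_{\&T}$, each with its own $D$, $\kappa$ and $\tau$. The maximum is $-\infty$ if the representation is not fine or nothing is supplied. Otherwise it is attained, as there are finitely many pools and trades.
\end{definitions}

\begin{definitions}
A \emph{portfolio} is a finite list of menus, with repetitions allowed. A coalition \emph{affords} a portfolio if it affords every sum of disjoint trades that takes at most one trade from each entry of the list. For $P\subseteq T$ let
\[
\chi_v(P,T)=\sup\sum_{F}p_T(F),
\]
where the supremum is over the portfolios that $P$ affords and whose trades avoid $T$. The \emph{replacement value} of a non-leader $i$ is
\[
\rho_i(v)=\min\{\chi_v(\{i\},T):\ i\in T,\ T\text{ minor}\}.
\]
The replacement value of a leader is $0$.
\end{definitions}

The empty portfolio shows that $\chi_v\ge0$, and only menus of positive price need be considered. If $v$ has a representation that is not fine, then $\chi_v(\{i\},\{i\})=0$ for all $i$, so $\rho(v)=0$. By (T2), portfolios can be concatenated, which gives
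\begin{equation}\label{eq:super}
\chi_v(P,T)\ge\sum_{i\in P}\chi_v(\{i\},T).
\end{equation}

\begin{proposition}\label{prop:minor}
If $S$ is minor, then $\rho(S;v)\le\rho_{\&S}(v_{\&S})$.
\end{proposition}
\begin{proof}
The minor coalitions of $v_{\&S}$ containing $\&S$ correspond to the minor coalitions $T\supseteq S$ of $v$. Merging $S$ changes neither $v_{\&T}$ nor the trades that $S$ affords. Hence $\rho_{\&S}(v_{\&S})=\chi_v(S,T)$ for some minor $T\supseteq S$. By \eqref{eq:super}, this is at least $\rho(S;v)$.
\end{proof}

\subsection{Upper bound}

In this subsection we fix a fine representation $(q;w)$ of $v$. We also fix a number $g\le D$ such that the players of weight at most $g$ have total weight at least $1/2$. The choice $g=D$ is always possible; a smaller $g$ will be needed in Section~\ref{sec:merging}.

Call a menu \emph{$(\alpha,\lambda)$-ready} if there is an $m\in(0,1]$ with the following property: every set of weight at most $2\tau m$ is avoided by some trade of the menu with gain at least $\alpha$ and support weight at most $\lambda m$. Since $2\tau\le\kappa/2$, taking $m=w(Q)$ shows:
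\begin{enumerate}
\item[(R)] If $F$ supplies $\alpha$ at load $\lambda$ from the pool $Q$, and $w(J\cap Q)\le\kappa w(Q)/2$, then the trades of $F$ that avoid $J$ form an $(\alpha,\lambda)$-ready menu.
\end{enumerate}

\begin{lemma}\label{lem:select}
Let $P$ afford a portfolio $F_1,\dots,F_r$, where $F_s$ is $(\alpha_s,\lambda_s)$-ready and $0<\lambda_s\le\tau$.
\begin{enumerate}
\item[(a)] If $w(P)\le\mu/8$ and $\sum_s\lambda_s\le2\tau$, then $\sum_s\alpha_s\le w(P)+g$.
\item[(b)] If $w(P)\le D$ and $\alpha_s>2D\lambda_s/\tau$ for all $s$, then $\sum_s\lambda_s\le\tau$ and $\sum_s\alpha_s\le w(P)+g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Order the menus so that their parameters satisfy $m_1\le\dots\le m_r$. From each $F_s$ in turn, choose a trade with gain at least $\alpha_s$ and support weight at most $\lambda_sm_s$ that avoids the earlier supports. This is possible because those supports weigh at most $\sum_{t<s}\lambda_tm_t\le2\tau m_s$. The sum of the chosen trades is afforded by $P$, and its support weighs at most $2\tau\le\mu/8$. Now apply Lemma~\ref{lem:arbitrage}.

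(b) If the total load exceeded $\tau$, some initial part of the list would have total load in $(\tau,2\tau]$. Its values $\alpha_s$ would sum to more than $2D\ge w(P)+g$, contradicting (a). So the total load is at most $\tau$, and (a) applies to the whole list.
\end{proof}

\begin{proposition}\label{prop:upper}
Every player has $\rho_i(v)\le\chi_v(\{i\},\{i\})\le2D$, and every $I\subseteq N$ satisfies
\[
\rho(I;v)\le w(I)+44\,\ell g/\mu .
\]
\end{proposition}
\begin{proof}
For each $i\in I$ take any portfolio afforded by $i$ whose prices $p(F)=p_{\{i\}}(F)$ are positive. Under $(q;w)$, each of its menus $F$ supplies some $\alpha_F$ at some load $\lambda_F$ from a pool $Q_F$ not containing $i$, with
\[
\alpha_F-2D\lambda_F/\tau\ge p(F)>0 .
\]
By (R) and Lemma~\ref{lem:select}(b), the menus of $i$ have total load $\Lambda_i\le\tau$, and their values $\alpha_F$ sum to at most $2D$. This proves the first claim.

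For the second claim we let many players trade at once, so their trades must not involve one another. Form a random set $J\subseteq I$ by including each player independently with probability $\eta=\kappa/4$. A menu $F$ of player $i$ is \emph{kept} if $i\in J$ and $w(J\cap Q_F)\le2\eta\,w(Q_F)$. These two events are independent. The variable $w(J\cap Q_F)$ has mean at most $\eta\,w(Q_F)$ and variance at most $\eta\lambda_Fw(Q_F)^2$. By Chebyshev's inequality, $F$ is kept with probability at least $\eta(1-\lambda_F/\eta)$.

Divide $J$ into batches by adding players one at a time, closing a batch once its weight exceeds $\mu/16$ or its total load exceeds $\tau$. Each batch has weight at most $\mu/8$ and load at most $2\tau$. There are at most $1+16w(J)/\mu+\Lambda(J)/\tau$ batches.

Restrict every kept menu to its trades that avoid $J$. The restricted menus are ready by (R), and by (T2) each batch affords the list of those belonging to its members. Summing Lemma~\ref{lem:select}(a) over the batches gives
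\[
\sum_{F\text{ kept}}\alpha_F\le w(J)+g\left(1+\frac{16w(J)}{\mu}+\frac{\Lambda(J)}{\tau}\right).
\]
Take expectations and divide by $\eta$. Since $\alpha_F/\eta\le8D/\kappa\le D/\tau$ and $g\le D$, we get
\[
\sum_F\left(\alpha_F-\frac{D\lambda_F}{\tau}\right)\le w(I)+\frac g\eta+\frac{16g}{\mu}+\sum_F\frac{D\lambda_F}{\tau}.
\]
Hence $\sum_Fp(F)\le w(I)+80\ell g+16g/\mu\le w(I)+44\ell g/\mu$. Taking the supremum over the portfolios finishes the proof.
\end{proof}

Thus $\chi_v(\{i\},\{i\})$ is finite in every WVG. If a dummy affords a portfolio, then so does the empty coalition, and by (T2) the dummy affords any number of copies of it. Finiteness therefore implies that dummies have replacement value $0$.

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let $(q;w)$ represent $v$, with $\delta$ below a sufficiently small absolute constant, and put $L=\log(1/\delta)$. Then
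\[
\sum_{i\in N}\max\{0,w_i-\rho_i(v)\}=O(\delta L^7).
\]
\end{proposition}
\begin{proof}
Write $e_i=\max\{0,w_i-\rho_i(v)\}$ for the \emph{loss} of $i$. A leader loses at most $\Delta$, so we consider only the losses of non-leaders. For each non-leader $i$, fix a minor $T_i\ni i$ with $\rho_i(v)=\chi_v(\{i\},T_i)$. By Lemma~\ref{lem:minor}, $w(T_i)<2\Delta\le\delta$. Let $F_i$ be the menu of all trades $z$ that avoid $T_i$ and have $w(z)\le w_i$. By (T1), player $i$ affords the portfolio consisting of $F_i$ alone, so $\rho_i(v)\ge p_{T_i}(F_i)$.

Let $(q';w')$ be any representation of $v_{\&T_i}$. Compare it with the induced one, whose largest weight lies in $[\Delta,2\Delta)$. Lemma~\ref{lem:reps}(b), used in both directions, gives $\mu/2\le\mu'\le2\mu$, $\Delta/3\le\Delta'\le6\Delta$ and
\begin{equation}\label{eq:dist}
\sum_{j\notin T_i}|w_j-w'_j|\le16\delta .
\end{equation}
So $(q';w')$ is fine and $\ell'=L+O(1)$. For small $\delta$ it follows that
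\[
\kappa'\le\frac1{15L},\qquad \tau'\ge\frac{\mu}{1000L},\qquad \frac{2D'}{\tau'}=O(\delta L).
\]
Consequently, if $F_i$ supplies $w_i-x$ at load $\lambda$ under every such $w'$, where $x\ge0$, then
\begin{equation}\label{eq:loss}
e_i\le x+O(\delta L\lambda).
\end{equation}
The \emph{distortion} of a set of players is the sum of $|w_j-w'_j|$ over that set.

For an integer $c$ put $a=2^c$ and $W_c=\{j:a/2<w_j\le a\}$. Let $M_c=w(W_c)$, and let $m_c$ be the total weight of the players of weight at most $\delta a$. Let $E_c$ be the total loss of the non-leaders in $W_c$. We bound $E_c$ in two ways. We may assume that $W_c$ is nonempty, so $a<2\Delta\le\delta$.

\medskip\noindent\emph{Step 1: replacing much lighter players.} We claim that if $m_c>0$, then
\begin{equation}\label{eq:step1}
E_c=O(\delta L\,M_c/m_c).
\end{equation}
Since $E_c\le M_c$, we may assume $m_c\ge10^5\delta L$. Fix $i\in W_c$ and $w'$, and take the pool
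\[
Q=\{j\notin T_i:\ w_j\le\delta a,\ \ w_j/2\le w'_j\le2w_j\}.
\]
By \eqref{eq:dist}, $w(Q)\ge m_c-33\delta\ge m_c/2$, so $w'(Q)\ge m_c/4$. If $X\subseteq Q$ and $w'(X)\le\kappa'w'(Q)$, then $w(X)\le4\kappa'w(Q)$, and so $w(Q\setminus X)\ge m_c/4$.

Greedy packing finds at least $m_c/(8a)$ disjoint sets $B\subseteq Q\setminus X$ with $w_i-\delta a\le w(B)\le w_i$. By \eqref{eq:dist}, one of them has distortion at most $128\delta a/m_c$. For this set, $(\emptyset,B)\in F_i$ and
\[
w_i-129\delta a/m_c\le w'(B)\le2a .
\]
Every player in $Q$ also has $w'$-weight at most $2a$. Thus $F_i$ supplies $w_i-129\delta a/m_c$ at load $8a/m_c\le\tau'$. By \eqref{eq:loss}, $e_i=O(\delta La/m_c)$. Since $a|W_c|\le2M_c$, this gives \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: replacing players of similar weight.} We claim that
\begin{equation}\label{eq:step2}
E_c\le2\delta M_c+O(\delta L^5).
\end{equation}
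Put $k=\lceil2L\rceil$. A trade $z$ is \emph{good} for $i\in W_c$ if its support consists of at most $k$ players of $W_c\setminus T_i$ and $w_i-\delta a\le w(z)\le w_i$. Good trades lie in $F_i$ and have nonempty support. Fix a largest family of disjoint good trades for $i$, and let $n_i$ be its size. We first show that if $n_i\ge1$, then
\begin{equation}\label{eq:ni}
e_i\le\delta a+O(\delta L^2/n_i).
\end{equation}

Since $e_i\le a$, we may assume $n_i\ge10^5\delta L^2/a$. Fix $w'$. By \eqref{eq:dist}, some number $n'\ge n_i/2$ of the trades in the family have supports of distortion at most $32\delta/n_i\le a/4$. Let $Q$ be the union of these supports. Its players have $w'$-weights in $[a/4,5a/4]$, so
\[
n'a/4\le w'(Q)\le5kn'a/4 .
\]
A set $X\subseteq Q$ with $w'(X)\le\kappa'w'(Q)$ has at most $5\kappa'kn'<n'$ members, so one of these trades avoids it. Therefore $F_i$ supplies $w_i-\delta a-32\delta/n_i$ at load $10k/n_i\le\tau'$. Now \eqref{eq:loss} gives \eqref{eq:ni}.

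Next we show that, for every $x\ge\delta/a$, only $O(L^2x)$ non-leaders in $W_c$ have $n_i\le x$. For such a player, let $Y_i$ be the union of $T_i\cap W_c$ and the supports in its family. Then $|Y_i|\le(k+2)x$, and by maximality no good trade for $i$ avoids $Y_i$. Join two such players $i\ne j$ by an edge if $j\in Y_i$ or $i\in Y_j$. This graph has average degree at most $2(k+2)x$.

Suppose that it has at least $k(2(k+2)x+1)$ vertices. By Tur\'an's theorem it then has an independent set $U$ of size $k$. The $2^k\ge\delta^{-2}$ subsets of $U$ have weights in $[0,ka]$, so two of them differ in weight by at most $ka/(2^k-1)\le\delta a$. Removing their common part leaves disjoint sets $U_1,U_2$, not both empty, with
\[
0\le w(U_1)-w(U_2)\le\delta a .
\]
Weights in $W_c$ are positive, so there is a player $i\in U_1$. The trade $(U_1\setminus\{i\},U_2)$ avoids $Y_i$ by independence, and it is good for $i$. This contradiction proves the count.

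The players with $n_i\le\delta/a$ therefore lose $O(\delta L^2)$ in total. Since $n_i\le|W_c|\le2/a$, the others fall into $O(L)$ ranges $x/2<n_i\le x$ with $x\ge\delta/a$. Each range contains $O(L^2x)$ players, and by \eqref{eq:ni} each of them loses at most $\delta a+O(\delta L^2/x)$. Summing gives \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: summing over the scales.} Together, \eqref{eq:step1}, \eqref{eq:step2} and $E_c\le M_c$ give
\[
E_c\le2\delta M_c+O(\delta L^5)\min\left\{1,\frac{M_c}{m_c},\frac{M_c}{\delta}\right\}
\le2\delta M_c+O(\delta L^5)\,\frac{M_c}{\delta+m_c+M_c}.
\]
Let $G_c$ be $\delta$ plus the total weight of the players of weight at most $2^c$. Then
\[
\frac{M_c}{\delta+m_c+M_c}\le\ln\frac{\delta+m_c+M_c}{\delta+m_c}\le\ln G_c-\ln G_{c-\lceil L\rceil}.
\]
The sequence $G_c$ is nondecreasing and lies in $[\delta,1+\delta]$. The right-hand sides therefore sum to at most $\lceil L\rceil\ln(1+1/\delta)=O(L^2)$, and $\sum_cE_c=O(\delta L^7)$.
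\end{proof}

\section{Merging and annexation}\label{sec:merging}

Proposition~\ref{prop:minor} covers every merge whose result is not a leader. We pay a leader enough to cover the remaining merges.

\begin{definitions}
Let $u$ be a WVG with a leader. A \emph{dissolution} of $u$ is a sequence of WVGs $u=u_0,u_1,\dots,u_r$, with $r\ge1$, in which each $u_k$ is obtained by splitting the leader of $u_{k-1}$. For $0<k<r$ we require that one of the new identities is the leader of $u_k$. Step $k$ \emph{yields} the sum of $\rho_j(u_k)$ over its new identities $j$. Let $H(u)\in[0,\infty]$ be the supremum of the total yield over all dissolutions. If $u$ has no leader, put $H(u)=0$.
\end{definitions}

\begin{definitions}
Put $h(v)=\min\{1,H(v)\}$, and let $\sigma(v)$ be the largest $\sigma\in[0,1]$ with $h(v)+\sigma\rho(N;v)\le1$. The index $\psi$ is given by
\[
\psi_i(v)=
\begin{cases}
h(v)&\text{if $i$ is the leader},\\[2pt]
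\rho_i(v)\cdot\min\{\sigma(v_{\&T}):\ i\in T,\ T\text{ minor}\}&\text{otherwise}.
\end{cases}
\]
\end{definitions}

\begin{proposition}\label{prop:fnp}
The map $\psi$ is a false-name-proof power index.
\end{proposition}
\begin{proof}
The definition singles out no representation and no player names. A dummy is not a leader and has replacement value $0$, so it receives nothing. Taking $T=\{i\}$ gives $\psi_i(v)\le\sigma(v)\rho_i(v)$ for non-leaders, so the total payment is at most $1$.

Let $S$ be minor. Then neither $\&S$ nor any member of $S$ is a leader. The factor multiplying $\rho_{\&S}(v_{\&S})$ is a minimum over the minor $T\supseteq S$, so it is at least the factor of each $i\in S$. Proposition~\ref{prop:minor} now gives $\psi(S;v)\le\psi_{\&S}(v_{\&S})$.

Let $S$ not be minor, so that $\&S$ is the leader of $u=v_{\&S}$. The pair $u,v$ is a dissolution with yield $\rho(S;v)$. If $S$ contains no leader of $v$, then $\psi(S;v)\le\rho(S;v)\le H(u)$. If $S$ contains the leader of $v$, the pair can be continued by any dissolution of $v$, so
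\[
\psi(S;v)\le\rho(S;v)+H(v)\le H(u).
\]
In both cases we also have $\psi(S;v)\le1$. Hence $\psi(S;v)\le h(u)=\psi_{\&S}(u)$.
\end{proof}

It remains to show that the leader is not paid too much. A dissolution may have arbitrarily many steps, so we cannot afford a separate error for each of them.

\begin{proposition}\label{prop:leader}
Let $(q;w)$ represent $v$, with $\delta$ below a sufficiently small absolute constant. If a nonempty coalition $S$ is not minor and $w(S)\le\mu-2\Delta$, then
\[
H(v_{\&S})\le w(S)+O(\delta\log^2(1/\delta)).
\]
\end{proposition}
\begin{proof}
Fix a dissolution $u_0,\dots,u_r$ of $v_{\&S}$ and a representation $(q';w')$ of $u_r$. It induces a representation of each $u_k$, always with quota $q'$. For $k<r$, let $S_k$ be the set of players of $u_r$ that make up the leader of $u_k$, so that $u_k=(u_r)_{\&S_k}$. Put $S_r=\emptyset$. The sets $S_k$ decrease. Write $x_k=w'(S_k)$ and $P_k=S_{k-1}\setminus S_k$. Step $k$ yields $\rho(P_k;u_k)$.

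\medskip\noindent\emph{Comparing the representations.} Lemma~\ref{lem:reps}, applied to $u_0$, gives
\[
x_0\le w(S)+2\Delta,\qquad \mu'\ge\mu/2 .
\]
Since $S$ loses and $N\setminus S$ wins, we also have $x_0\le\mu'\le1/2$.

Let $g=\max_{j\in N\setminus S}w'_j>0$. The winning subsets of $N\setminus S$ form a WVG, represented both by the weights $w_j/(1-w(S))$ and by the weights $w'_j/(1-x_0)$. Each of its players satisfies $w_j<q\le1-w(S)-w_j$. Lemma~\ref{lem:reps}(a), applied to single players of this game, gives $g\le3\Delta/(1-w(S))\le6\Delta$. Hence $\gamma=g/\mu'\le12\delta$.

In every $u_k$, the players of weight at most $g$ have total weight at least $1/2$, and the largest weight is at least $g$. So Lemma~\ref{lem:select} and Proposition~\ref{prop:upper} apply with this $g$ whenever the induced representation is fine.

For $k<r$ the largest weight in $u_k$ is $x_k\in(g,\mu']$. Let $D_k$ be the least integer power of $2$ with $D_k\ge x_k$. Call step $k$ \emph{abrupt} if $k=r$ or $D_k<D_{k-1}$. There are $O(\log(1/\gamma))$ abrupt steps, and the other steps form $O(\log(1/\gamma))$ runs of consecutive steps.

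\medskip\noindent\emph{Abrupt steps.} If the induced representation of $u_k$ is not fine, step $k$ yields $0$. Otherwise it yields at most $w'(P_k)+44\gamma\log(1/\gamma)$, by Proposition~\ref{prop:upper}.

\medskip\noindent\emph{Runs.} Consider a run of steps $b<k\le f$, so that $f<r$ and $D_b=\dots=D_f=D$. Put $R_k=S_b\setminus S_k$. We claim that the whole run yields at most $w'(R_f)+g$. We may assume $D\le\mu'/16$, since otherwise it yields $0$. We may also ignore steps with $P_k$ empty.

Since $w'(R_k)<D/2<x_k$, the coalition $R_k$ is minor in $u_k$, by (T1). It contains $P_k$, so by \eqref{eq:super} step $k$ yields at most $\chi_{u_k}(P_k,R_k)$. For each $k$ take any portfolio, with positive prices, from the supremum defining this quantity.

The induced representation of $(u_k)_{\&R_k}$ has largest weight $x_k$. It therefore has the same parameters $D,\kappa,\tau$ as the induced representation of $u_f$. Under it, each menu of step $k$ supplies some $\alpha$ at some load $\lambda$, with $\alpha-2D\lambda/\tau$ at least the price of the menu. The pool $Q$ consists of players outside $S_b$ and possibly the player $\&S_k$. If $\&S_k\in Q$, its weight is at most $\tau w'(Q)\le\kappa w'(Q)/2$. Delete all trades involving $\&S_k$. As in (R), what remains is an $(\alpha,\lambda)$-ready menu in $u_f$, and its trades involve only players outside $S_b$.

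We check that $R_f$ affords, in $u_f$, the list of all these menus. Take a selection of disjoint trades with sum $(A,B)$. Let $z_k$ be the sum of those belonging to step $k$, so that $P_k$ affords $z_k$ in $u_k$. Let $C\cup B$ win in $u_f$, where $C$ is disjoint from $R_f\cup A\cup B$.
\begin{itemize}
\item If $\&S_f\notin C$, carry out the trades $z_k$ in increasing order of $k$, each time bringing in $P_k$. When $z_k$ is carried out, the current coalition contains no member of $S_k$.
\item If $\&S_f\in C$, carry them out in decreasing order of $k$. When $z_k$ is carried out, the current coalition contains all of $S_k$.
\end{itemize}
In either case the current coalition is a coalition of $u_k$ disjoint from $P_k$, so it remains winning after the replacement. We end with $C\cup A\cup R_f$, as required.

Lemma~\ref{lem:select}(b), applied in $u_f$, bounds the total price of all the portfolios by $w'(R_f)+g$. Taking suprema proves the claim.

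\medskip
The sets $P_k$ partition $S_0$, so the total yield is at most $x_0+O(\gamma\log^2(1/\gamma))$. The function $\gamma\log^2(1/\gamma)$ is increasing for small $\gamma$. Since $\gamma\le12\delta$ and $x_0\le w(S)+\delta$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:fnp}. For (ii) and (iii), by enlarging $K$ we may assume that $\delta$ is below any fixed constant. Put $L=\log(1/\delta)$.

Let $T$ be minor. In the induced representation of $v_{\&T}$ all weights are less than $2\Delta$. By Proposition~\ref{prop:upper}, the replacement values in $v_{\&T}$ sum to at most $1+O(\delta L)$. If this game has a leader, Proposition~\ref{prop:leader} applied to that single player gives $h(v_{\&T})=O(\delta L^2)$; otherwise $h(v_{\&T})=0$. Hence $\sigma(v_{\&T})\ge1-O(\delta L^2)$, and so
\[
\psi_i(v)\ge\bigl(1-O(\delta L^2)\bigr)\rho_i(v)\qquad\text{for every }i .
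\]
Since $\psi(N;v)\le w(N)$, Proposition~\ref{prop:lower} now gives
\[
\|\psi(v)-w\|_1\le2\sum_i\max\{0,w_i-\psi_i(v)\}=O(\delta L^7),
\]
which is (ii).

For (iii), if $S$ is minor then $\psi_{\&S}(v_{\&S})\le8\Delta$, by Lemma~\ref{lem:minor} and Proposition~\ref{prop:upper}. Otherwise $\psi_{\&S}(v_{\&S})\le w(S)+O(\delta L^2)$, by Proposition~\ref{prop:leader}. In both cases $\psi(S;v)\ge w(S)-O(\delta L^7)$ by (ii), and (iii) follows.
\end{proof}

If the whole prize must be paid out, a slightly weaker guarantee survives. It is multiplicative, so it remains meaningful for players of arbitrarily small weight.

\begin{corollary}\label{cor:efficient}
There is an efficient power index $\hat\psi$ such that, for every representation with $\delta$ below a sufficiently small absolute constant:
\begin{enumerate}
\item[(a)] $\|\hat\psi(v)-w\|_1\le2\varepsilon(\delta)$;
\item[(b)] a player who divides its weight among any number of identities receives at most $1+2\varepsilon(\delta)$ times its original payoff.
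\end{enumerate}
\end{corollary}
\begin{proof}
Put $\hat\psi(v)=\psi(v)/\psi(N;v)$, and use the Shapley-Shubik index when $\psi(N;v)=0$. Take $\delta$ so small that $\varepsilon$ is increasing on $(0,\delta]$ and $\varepsilon(\delta)\le1/2$. Normalising moves $\psi(v)$ by at most $\varepsilon(\delta)$ in $\ell_1$ distance, which gives (a).

Let $u$ be the game after $i$ divides its weight among the identities $S$. The grain has not increased, so $\psi$ pays at least $1-\varepsilon(\delta)$ in $u$. Therefore
\[
\hat\psi(S;u)\le\frac{\psi(S;u)}{1-\varepsilon(\delta)}\le\frac{\psi_i(v)}{1-\varepsilon(\delta)}\le(1+2\varepsilon(\delta))\,\hat\psi_i(v).\qedhere
\]
\end{proof}

\begin{table}[t]
\centering
\caption{Splitting in WVGs of small grain $\delta$, with any number of identities}
\medskip
\begin{tabular}{|l|c|c|}\hline
&Total paid&Worst-case factor gained by a split\\ \hline
Banzhaf index&$1$&$\Omega(1/\delta)$\\ \hline
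Shapley-Shubik index&$1$&$\Omega(1/\sqrt\delta)$\\ \hline
Nucleolus&$1$&at least $5/4-o(1)$\\ \hline
$\hat\psi$&$1$&at most $1+O(\delta\log^7(1/\delta))$\\ \hline
$\psi$&$1-O(\delta\log^7(1/\delta))$&$1$ (in every WVG)\\ \hline
\end{tabular}
\label{tab:summary}
\end{table}

\section{Conclusions}

A power index can remove all incentive to split and still approach the weights at nearly the best possible rate. The same index never penalises annexation. In games of small grain it also offers only a vanishing reward for forming a bloc that stays clear of winning or blocking. Table~\ref{tab:summary} compares it with the standard solutions. Since dividing weights never increases the grain, Theorem~\ref{thm:main}(ii) continues to apply when many players split at once.

The incentive guarantee holds in every WVG, but the fairness guarantee is asymptotic and its constant is large. If a game has a representation of grain above $1/16$, our index pays nobody except possibly the leader. We have not shown that a heavier player always receives at least as much as a lighter one, and we give no algorithm for evaluating the index. A simpler index with the same guarantees and good behaviour in small committees would be valuable.

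Two mathematical questions remain. The first is whether the logarithmic factor can be removed. The second concerns efficiency. Proposition~\ref{prop:unanimity} rules out efficiency on all games, but we do not know whether a false-name-proof index that converges to the weights can pay out the whole prize in every game of sufficiently small grain.

\end{document}
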